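\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\NE}{\mathcal{NE}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\Lb}{\bar{\mathcal{L}}}
\newcommand{\thetah}{\widehat{\theta}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\pib}{\bar{\pi}}
\newcommand{\sigmah}{\widehat{\sigma}}
\newcommand{\sigmab}{\bar{\sigma}}
\newcommand{\dist}{\mathrm{dist}}

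\begin{document}

\title{\textbf{The Sharp Sample Complexity of Learning Linear Influence Games from Behavioral Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many observed joint actions are needed to learn a \emph{linear influence game (LIG)} in the likelihood framework of \citet{HO15}. For $n$ players, their generalization bound asks for order $n^5/\epsilon^2$ samples to come within $\epsilon$ of the best expected log-likelihood. \citet{Honorio16} reduced this to $n^4\log n/\epsilon^2$. We show that the exact order is
\[
n^3\log n\cdot\frac{\Delta+\epsilon}{\epsilon^2},
\]
where $\Delta\le n\log 2$ is the Kullback-Leibler divergence from the data distribution to the model. \emph{Maximum-likelihood estimation (MLE)} attains this bound without knowing $\Delta$. When the data come from the model, the saving over the best previous bound is a factor of $n/\epsilon$. The matching lower bound holds for every learner that outputs an LIG, for every $\Delta$, and for $\epsilon$ ranging from exponentially small to linear in $n$. The two bounds also match in their dependence on the confidence.
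\end{abstract}

\section{Introduction}

Game-theoretic models explain the behavior of a population as a stable outcome of individual incentives. \emph{Graphical games} \citep{KLS01} make such models compact, and the \emph{linear influence games (LIGs)} of \citet{IO14} need only one weight for each ordered pair of players and one threshold for each player. The \emph{pure-strategy Nash equilibria (PSNE)} of an LIG have been used, for instance, to identify influential members of a legislature.

In such applications one sees what the players did, but not their payoffs. \citet{HO15} proposed to learn the game by maximum likelihood, under a mixture model that draws either a uniformly random equilibrium or a uniformly random non-equilibrium. Their generalization bound (Theorems 12 and 14 and Corollary 15 there) applies to $m$ samples from an arbitrary distribution. It states that, with probability at least $1-\delta$, the expected log-likelihood of the estimate is within
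\begin{equation}\label{Old}
\textstyle\left(\log\max\left(2m,\frac{1}{1-\bar q}\right)+n\log 2\right)\sqrt{\frac{2}{m}\left(n^3\log 2+\log\frac4\delta\right)}
\end{equation}
of the optimum, where $\bar q$ is the mixture parameter of the optimal model.

In this paper, we replace Eq.~\eqref{Old} by a bound that is \emph{optimal up to an absolute constant}. We keep the model, the estimator and the performance measure, and we make no assumption on the weights or on the data distribution.

\subsection{Technical Contributions}

Let $\Delta$ be the Kullback-Leibler (KL) divergence from the data distribution to the model, and let $\Lambda=n^3\log n+n\log(1/\delta)$.

In Section~\ref{SecUpper}, we bound the excess loss of MLE by a constant times
\begin{equation}\label{New}
\sqrt{\frac{\Delta\Lambda}{m}}+\frac{\Lambda}{m}
\end{equation}
(Theorem~\ref{ThmUpper}). Neither $\log m$ nor $\bar q$ appears. For games with at most $k$ parents per player, $n^3\log n$ improves to $n^2k\log n$.

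In Section~\ref{SecLower}, we show that no learner that outputs an LIG can improve on Eq.~\eqref{New} by more than a constant factor, for $\Lambda/n\le m\le 2^{n/200}$ (Theorem~\ref{ThmLower}). At constant confidence, the sample complexity is therefore $\Theta(n^3\log n/\epsilon)$ for data from the model and $\Theta(n^4\log n/\epsilon^2)$ for arbitrary data (Corollary~\ref{CorSC}).

The main obstacle to a lower bound is that the problem is unsupervised. A learner that hesitates between two sets of equilibria could try to output their union, and doubling the number of equilibria costs only about $\log 2$ in log-likelihood. We construct $\Theta(n^2\log n)$ independent binary choices for which this is impossible. Any LIG that fits the bulk of the data and hedges on even one choice has exponentially too many equilibria.

\section{Related Work}

Table~\ref{Table} compares the known bounds for the expected log-likelihood.

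\begin{table}[ht]
\begin{center}\footnotesize
\begin{tabular}{llcc}
\hline
\textbf{Reference} & \textbf{Data} & \textbf{Sufficient} & \textbf{Shown necessary}\\
\hline
\citet{HO15} & arbitrary & $n^5/\epsilon^2$ & N\\
\citet{Honorio16} & arbitrary & $n^4\log n/\epsilon^2$ & N\\
\hline
This paper & from the model & $n^3\log n/\epsilon$ & Y\\
This paper & divergence $\le\Delta$ & $n^3\log n\,(\Delta+\epsilon)/\epsilon^2$ & Y\\
This paper & arbitrary & $n^4\log n/\epsilon^2$ & Y\\
\hline
\end{tabular}
\end{center}
\caption{\footnotesize{\bf Order of the number of samples for excess loss $\epsilon$}, for unrestricted LIGs at constant confidence. In the first row we count the first factor of Eq.~\eqref{Old} as $O(n)$.}
\label{Table}
\end{table}

The closest result is Lemma 2 of \citet{Honorio16}, which covers polymatrix games. It is stated for a log-likelihood divided by $\Theta(n)$. Without that scaling, it gives $O(n^4\log n/\epsilon^2)$ samples for dense graphs and $O(kn^3\log^2n/\epsilon^2)$ for constant in-degree $k$.\footnote{That paper bounds the VC-dimension of the PSNE sets by $O(n^2\log n)$, which suffices for this conclusion. It also states that the \emph{number} of PSNE sets is $e^{O(n^2\log n)}$, which cannot hold. If half of the players are indifferent and each of the others follows an arbitrary threshold function of them, we get $2^{\Omega(n^3)}$ sets by \citet{Muroga65}. We use neither statement.} Our upper bound is smaller whenever $\Delta+\epsilon=o(n)$, and for constant $k$ it saves a logarithm even in the worst case.

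\subsection{On the Recovery of Equilibria}

A separate line of work asks for the PSNE set of a ground-truth game. \citet{GH16,GH17,GH18} give efficient methods for sparse games, with exact recovery under separation conditions on the payoffs. The lower bounds of \citet{Honorio16} and \citet{GH17,GH18} also concern exact recovery. They do not imply lower bounds for the log-likelihood, because models with different PSNE sets can be exponentially close in KL divergence.

\subsection{On the Tools We Use}

Rates that interpolate between $1/m$ and $1/\sqrt m$ are classically obtained by localization \citep{BBM05,MN06} and by comparing KL divergence with Hellinger distance \citep{BM98}. Our upper bound follows this tradition. To avoid a factor $\log m$, we combine the random sampling method of \citet{CS89} with B\'ar\'any's volume argument for the number of facets of a 0/1 polytope \citep[see][]{Ziegler00}.

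\citet{EA07} showed that $k$-fold unions can multiply the VC-dimension by order $k\log k$, and \citet{CMK19} proved this for Euclidean halfspaces. Lemma~\ref{LemCut} adapts the phenomenon to binary actions, using the M\"obius-function device that \citet{Lindstrom71} developed for coin weighing. The final reduction to testing uses the methods of Assouad and Le Cam \citep[see][]{Tsybakov09}.

\section{Background: Linear Influence Games and Probabilistic Tools}\label{SecBackground}

Let $n\ge2$ and $X=\{-1,+1\}^n$. An LIG $\G=(\mathbf W,\mathbf b)$ gives player $i$ the \emph{influence function} $f_i(\x)=\sum_{j\ne i}w_{ij}x_j-b_i$ and the payoff $x_if_i(\x)$. Its PSNE set is
\[
\NE(\G)=\{\x\in X\mid x_if_i(\x)\ge0\text{ for all }i\}.
\]
Player $j$ is a \emph{parent} of $i$ if $w_{ij}\neq0$. For $1\le k\le n$, let $\HS_k$ be the class of LIGs with at most $k$ parents per player, so that $\HS_n$ contains all LIGs. Let $d(\HS_k)$ be the number of their PSNE sets. These sets include $X$, every singleton, and the empty set (by matching pennies).

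Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For a distribution $Q$ on $X$, we write $\Qh$ for the empirical distribution of $m$ independent samples $\x^{(1)},\dots,\x^{(m)}$, and $Qf$ and $\Qh f$ for the two expectations of a function $f$. We use the following standard facts.

\begin{itemize}
\item[(F1)] \emph{Symmetrization and Dudley's bound} \citep[Chapters 11 and 13]{BLM13}. For a family $\FF$ of subsets of $X$, let $Z=\max_{E\in\FF}|\Qh(E)-Q(E)|$. With independent uniform signs $\varepsilon_l$, we have $\E Z\le\frac2m\E\max_{E\in\FF}|\sum_l\varepsilon_l1[\x^{(l)}\in E]|$. If $\mathcal T\subset\R^m$ is finite and contains $0$, then $\E\max_{t\in\mathcal T}|\sum_l\varepsilon_lt_l|\le C\int_0^\infty\sqrt{\log M(\tau)}\,d\tau$. Here $M(\tau)$ is the largest size of a subset of $\mathcal T$ with pairwise Euclidean distances above $\tau$.
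\item[(F2)] \emph{Bousquet's inequality} \citep{Bousquet02}. If $Q(E)\le r$ for all $E\in\FF$, then $Z\le2\E Z+\sqrt{2ru/m}+4u/(3m)$ with probability at least $1-e^{-u}$.
\item[(F3)] \emph{Hellinger distance} \citep[Section 2.4]{Tsybakov09}. The metric $h$ given by $h^2(P,P')=\sum_{\x}(\sqrt{P(\x)}-\sqrt{P'(\x)})^2$ satisfies $h^2\le KL(P\|P')$ and $h^2\le\|P-P'\|_1$. The two error probabilities of any test between $P$ and $P'$ from $m$ samples add up to at least $\frac12(1-h^2/2)^{2m}$. This is at least $\frac12e^{-2mh^2}$ when $h\le1$.
\end{itemize}

\section{The Framework for Learning LIGs}

In this section, we recall the model of \citet{HO15}. For $S\subseteq X$, let $\pi(S)=|S|/2^n$, and call $S$ \emph{non-trivial} if $0<\pi(S)<1$. A game with non-trivial PSNE set $S$ and a mixture parameter $q$ define
\[
p_{(\G,q)}(\x)=p_{S,q}(\x)=q\,\frac{1[\x\in S]}{|S|}+(1-q)\,\frac{1[\x\notin S]}{2^n-|S|}.
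\]
The hypothesis space is
\[
\Upsilon_k=\{(\G,q)\mid\G\in\HS_k,\ 0<\pi(\NE(\G))\le q<1\}.
\]
We include the boundary value $q=\pi(S)$, which gives the uniform distribution, so that the estimate below always exists. This does not change any supremum.

For $\theta\in\Upsilon_k$, let $\Lb(\theta)=Q\log p_\theta$ and $\Lh(\theta)=\Qh\log p_\theta$. When the arguments of $KL$ or $h$ are numbers, they stand for Bernoulli distributions. As in Lemma 9 of \citet{HO15}, expanding the logarithms gives
\begin{equation}\label{Decomp}
Q\log p_{S,q}=KL(Q(S)\|\pi(S))-KL(Q(S)\|q)-n\log2,
\end{equation}
and the same identity holds for $\Qh$.

\begin{definition}
The \emph{excess loss} of $\theta\in\Upsilon_k$ and the \emph{misspecification} of $Q$ are
\[
\Ex(\theta)=\sup_{\theta'\in\Upsilon_k}\Lb(\theta')-\Lb(\theta),\qquad
\Delta(Q)=\inf_{\theta'\in\Upsilon_k}KL(Q\|p_{\theta'}).
\]
A \emph{maximum-likelihood estimate} $\thetah=(\widehat\G,\qh)$ is any maximizer of $\Lh$ over the pairs in $\Upsilon_k$ with $q\le1-\frac1{2m}$.
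\end{definition}

Thus $\Ex(\theta)=KL(Q\|p_\theta)-\Delta(Q)$. Since the model contains the uniform distribution, we always have $\Delta(Q)\le n\log2$.

\begin{remark}\label{RemMLE}
For $S=\NE(\widehat\G)$, we have $\Qh(S)\ge\pi(S)$. Otherwise Eq.~\eqref{Decomp} gives $\Lh(\thetah)\le-n\log2$, while $\Qh$ is not uniform and a singleton of empirical mass above $2^{-n}$ does strictly better. Hence $\qh=\min(\Qh(S),1-\frac1{2m})$, which is the mixture parameter used by \citet{HO15}.
\end{remark}

\section{Generalization Bound}\label{SecUpper}

In this section, we prove the upper bound. Throughout, we write
\[
D=nk\log n,\qquad\Lambda=n\left(D+\log\tfrac1\delta\right).
\]
We first control the frequency of non-equilibria in a relative sense. We then split the log-likelihood into $O(n)$ indicator functions, to which this control applies, and a light-tailed remainder, for which a union bound is enough.

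\subsection{Games with Few Observed Non-Equilibria}

The point of the following bound is that it does not depend on the number of vectors.

\begin{lemma}\label{LemShallow}
Let $v_1,\dots,v_N\in\{-1,+1\}^d$, not necessarily distinct, and let $K\ge0$ be an integer. Among the sets $\{l\mid w\cdot v_l<0\}$ with $w\in\R^d$, at most $e(4d(K+1))^d$ have $K$ or fewer elements.
\end{lemma}
\begin{proof}
Keeping only a column basis of the matrix with rows $v_l$ does not change the sets, so we may assume that its rank is $d$. Choose $c_1,\dots,c_N\in(0,1)$ linearly independent over the rationals. If some of the hyperplanes $w\cdot v_l=-c_l$ have a common point, then their normals are linearly independent. Call a point on $d$ of these hyperplanes a \emph{vertex}, and say that it \emph{violates} $l$ if $w\cdot v_l<-c_l$.

Let $T=\{l\mid w\cdot v_l<0\}$. After scaling $w$, we have $w\cdot v_l<-c_l$ on $T$ and $w\cdot v_l>-c_l$ elsewhere. Since the rank is $d$, the closure of the cell containing $w$ has a vertex. The set $T$ consists of the indices violated by this vertex and some of its $d$ tight indices. It thus suffices to show that at most $e2^dd!(K+1)^d$ vertices violate $K$ or fewer indices.

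Keep each index independently with probability $p=1/(K+1)$. A vertex \emph{survives} if all its tight indices and none of its violated indices are kept. Each vertex that we are counting survives with probability at least $p^d(1-p)^K\ge p^d/e$.

To a survivor, attach the simplex spanned by $0$ and its tight normals. If $y$ is interior to this simplex, then the survivor is the unique minimizer of $y\cdot w$ subject to the kept constraints $w\cdot v_l\ge-c_l$. Hence these simplices have disjoint interiors. They lie in $[-1,1]^d$, and each has volume at least $1/d!$ because its vertices are integral. So there are never more than $2^dd!$ survivors. Taking expectations finishes the proof.
\end{proof}

Fix $Q$. Let $\FF$ be the family of all sets $A\setminus\NE(\G)$, where $\G\in\HS_k$ and $A=\{\x\mid Q(\x)\ge\alpha\}$ for some $\alpha>0$. The \emph{trace} of a set on a sequence of joint actions is the set of indices whose terms belong to it.

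\begin{lemma}\label{LemCount}
We have $\log d(\HS_k)\le Cnk(k+\log n)$ and $\log|\FF|\le Cn^3$. On any finite sequence, $\FF$ has at most $(n(K+1))^{Cnk}$ traces with $K$ or fewer elements.
\end{lemma}
\begin{proof}
There are at most $2^n+1$ sets $A$. For player $i$, there are at most $n^k$ choices of a set $J$ of $\min(k,n-1)$ other players containing its parents. Given $J$, the payoff $x_if_i(\x)$ is a linear form in the sign vector $((x_ix_j)_{j\in J},-x_i)$, which has dimension $d\le k+1$. Lemma~\ref{LemShallow}, applied to all $2^d$ sign vectors with $K=2^d$, leaves at most $e^{Ck^2}$ possibilities for the set $\{\x\mid x_if_i(\x)<0\}$. This gives the first two bounds.

A trace with at most $K$ elements is the union, over the $n$ players, of the traces of $\{\x\in A\mid x_if_i(\x)<0\}$. Each of these has at most $K$ elements. Applying Lemma~\ref{LemShallow} to the terms that lie in $A$ gives the last bound.
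\end{proof}

Next, we turn this count into a deviation bound.

\begin{lemma}\label{LemRelative}
Let $\eta=(D+\log\frac1\delta)/m$. With probability at least $1-\delta$, every $E\in\FF$ satisfies
\[
|\Qh(E)-Q(E)|\le C\left(\sqrt{Q(E)\eta}+\eta\right).
\]
\end{lemma}
\begin{proof}
Fix the sample and an integer $K\ge1$, and let $\mathcal T_K$ be the set of traces with at most $K$ elements. Let $0<\tau\le1$, and consider $M$ members of $\mathcal T_K$ whose pairwise symmetric differences have more than $\tau^2K$ elements. We claim that
\begin{equation}\label{Packing}
\log M\le Cnk\log(n/\tau).
\end{equation}
Put $B=\log(4|\FF|^2)\le Cn^3$. If $K\le B/\tau^2$, the claim follows from Lemma~\ref{LemCount}. Otherwise, keep each index independently with probability $B/(\tau^2K)$. The $M$ restricted traces are distinct with probability at least $1-M^2e^{-B}\ge3/4$. By Markov's inequality, applied twice, with probability at least $1/2$ at least half of them have at most $4B/\tau^2$ elements. Both events occur for some subsequence, and Lemma~\ref{LemCount} on that subsequence gives Eq.~\eqref{Packing}.

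The empty set is in $\mathcal T_K$, so Dudley's bound yields
\[
\E\max_{T\in\mathcal T_K}\Big|\sum_{l\in T}\varepsilon_l\Big|\le C\sqrt K\int_0^1\sqrt{nk\log(n/\tau)}\,d\tau\le C\sqrt{KD}.
\]
Let $Z_r$ be the maximum of $|\Qh(E)-Q(E)|$ over $E\in\FF$ with $Q(E)\le r$. The traces of these sets have at most $m(r+Z_r)$ elements. By symmetrization and Jensen's inequality, $\E Z_r\le C\sqrt{(r+\E Z_r)D/m}$. Therefore $\E Z_r\le C(\sqrt{rD/m}+D/m)$.

Now apply (F2), with $u=\log((n+1)2^n/\delta)\le Cm\eta$, to every $r=2^jQ(\x)$ with $\x\in X$ and $j\in\{0,\dots,n\}$. With probability at least $1-\delta$, we get $Z_r\le C(\sqrt{r\eta}+\eta)$ for all these $r$. Every non-empty $E$ satisfies $Q(E)\le r\le2Q(E)$ for one of them, as we see by taking $\x$ to be a most likely element of $E$.
\end{proof}

\subsection{From Non-Equilibria to the Log-Likelihood}

For a non-trivial PSNE set $S$ of a game in $\HS_k$, define
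\[
q_S=\max(Q(S),\pi(S)),\qquad p_S=p_{S,q_S},\qquad\ell_S=\log\frac{Q}{p_S},\qquad\Delta_S=Q\ell_S.
\]
Here $q_S=1$ is allowed, and $\ell_S$ is considered only on the support of $Q$. By Eq.~\eqref{Decomp}, $\Delta(Q)=\min_S\Delta_S$. Either $p_S$ is uniform, or it is obtained by averaging $Q$ over $S$ and over its complement. In both cases,
\begin{equation}\label{Ratio}
Q(\x)\le2^np_S(\x)\quad\text{for all }\x.
\end{equation}

\begin{lemma}\label{LemLik}
With probability at least $1-\delta$, every such $S$ satisfies
\[
|\Qh\ell_S-\Delta_S|\le C\left(\sqrt{\Delta_S\Lambda/m}+\Lambda/m\right).
\]
\end{lemma}
\begin{proof}
For each integer $t$, let
\[
E_{S,t}=\{\x\mid Q(\x)\ge e^{t+1},\ p_S(\x)\le e^t\}.
\]
Write $\ell_S=N_S+r_S$, where $N_S(\x)=\sum_t1[\x\in E_{S,t}]$. Where $\ell_S<1$, we have $N_S=0$. Elsewhere, $N_S$ counts the integers in a closed interval of length $\ell_S-1$, so $0\le r_S\le2$. Let $\phi(v)=e^{-v}+v-1\ge0$. Since $Qe^{-\ell_S}\le1$, we have $Q\phi(\ell_S)\le\Delta_S$.

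First, consider $N_S$. The function $p_S$ is constant on $S$ and on its complement, and its value on $S$ is at least as large. Thus $\{p_S\le e^t\}$ is the complement of $X$, $S$ or $\emptyset$, and so $E_{S,t}\in\FF$. By Eq.~\eqref{Ratio}, $\x\in E_{S,t}$ implies $p_S(\x)\le e^t\le2^np_S(\x)/e$. Hence at most $2n$ of the sets $E_{S,t}$ are non-empty. Since $\phi(v)\ge v/e$ for $v\ge1$, we also have $\sum_tQ(E_{S,t})=QN_S\le e\Delta_S$. By Lemma~\ref{LemRelative} and the Cauchy-Schwarz inequality, with probability at least $1-\delta/2$, all $S$ satisfy
\[
|\Qh N_S-QN_S|\le C\left(\sqrt{n\Delta_S\eta}+n\eta\right),\qquad\text{where }n\eta=\Lambda/m.
\]

Second, consider $r_S$. Let $\psi(v)=e^v-1-v$. We have $\psi(|r_S|)\le12\phi(\ell_S)$, by checking three cases. If $\ell_S\le0$, then $\psi(|r_S|)=\phi(\ell_S)$. If $0<\ell_S<1$, then $\psi(r_S)\le\ell_S^2\le3\phi(\ell_S)$. If $\ell_S\ge1$, then $\psi(r_S)\le e^2-3\le12\phi(1)$. Consequently, for $|\lambda|\le1$,
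\[
\log Qe^{\lambda(r_S-Qr_S)}\le Q\psi(\lambda r_S)\le\lambda^2Q\psi(|r_S|)\le12\lambda^2\Delta_S.
\]
Let $u=\log(4d(\HS_k)/\delta)$, which is at most $C\Lambda$ by Lemma~\ref{LemCount}. Apply Chernoff's bound with $|\lambda|=\min(1,\sqrt{u/(m\Delta_S)})$ and a union bound over $S$. With probability at least $1-\delta/2$, all $S$ satisfy $|\Qh r_S-Qr_S|\le13(\sqrt{\Delta_Su/m}+u/m)$. Adding the two estimates proves the lemma.
\end{proof}

We can now state our first main result.

\begin{theorem}\label{ThmUpper}
Let $n\ge2$, $1\le k\le n$, $m\ge1$ and $e^{-2^n}\le\delta<1$. For every distribution $Q$, with probability at least $1-\delta$, every maximum-likelihood estimate over $\Upsilon_k$ satisfies
\[
\Ex(\thetah)\le C\left(\sqrt{\frac{\Delta(Q)\,\Lambda}{m}}+\frac{\Lambda}{m}\right),\qquad\Lambda=n^2k\log n+n\log\tfrac1\delta.
\]
\end{theorem}
\begin{proof}
Let $\Delta=\Delta(Q)$ and $u=\log(4d(\HS_k)/\delta)\ge1$. By Lemma~\ref{LemCount}, $u$ is at most a constant times the larger of $nk(k+\log n)$ and $\log\frac1\delta$. Since $\log\frac1\delta\le2^n$, in either case
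\begin{equation}\label{ULog}
u\log(e+16u)\le C\Lambda.
\end{equation}
By Chernoff's bound for binomial variables, with probability at least $1-\delta/2$, all PSNE sets $S$ satisfy $KL(\Qh(S)\|Q(S))\le u/m$. We work on this event and on the event of Lemma~\ref{LemLik} at level $\delta/2$. From now on, let $S=\NE(\widehat\G)$, $\pib=Q(S)$ and $\pih=\Qh(S)$. Choose $S^*$ with $\Delta_{S^*}=\Delta$. By Eq.~\eqref{Decomp},
\begin{equation}\label{TwoParts}
\Ex(\thetah)\le(\Delta_S-\Delta)+KL(\pib\|\qh).
\end{equation}

We bound the first term. Some feasible model is pointwise at least $(1-\frac1{2m})p_{S^*}$. If $\pi(S^*)\le1-\frac1{2m}$, take $S^*$ with $q=\min(q_{S^*},1-\frac1{2m})$. Otherwise take the uniform distribution, noting that $p_{S^*}\le1/|S^*|$. Thus $\Lh(\thetah)\ge\Qh\log p_{S^*}-1/m$. On the other hand,
\[
\Lh(\thetah)-\Qh\log p_S\le KL(\pih\|q_S)\le KL(\pih\|\pib)\le u/m.
\]
The middle inequality holds because either $q_S=\pib$, or $\pib<q_S=\pi(S)\le\pih$ by Remark~\ref{RemMLE}. Therefore $\Qh\ell_S\le\Qh\ell_{S^*}+2u/m$. Lemma~\ref{LemLik} now gives $\Delta_S-\Delta\le C(\sqrt{\Delta_S\Lambda/m}+\Lambda/m)$. Solving this inequality, we get
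\[
\Delta_S-\Delta\le C\left(\sqrt{\Delta\Lambda/m}+\Lambda/m\right).
\]

We bound the second term. By (F3) and $|\pih-\qh|\le\frac1{2m}$, we have $h(\pib,\qh)\le2\sqrt{u/m}$. By Remark~\ref{RemMLE}, both $\qh$ and $1-\qh$ are at least $\frac1{2m}$. Hence the ratios $\pib/\qh$ and $(1-\pib)/(1-\qh)$ are at most $(1+\sqrt{8u})^2\le16u$. For all $r\ge0$,
\[
r\log r-r+1\le C(\sqrt r-1)^2\log(e+r),
\]
since the quotient of the two sides is continuous and has finite limits at $0$, $1$ and $\infty$. Apply this to the two ratios, and add the results with weights $\qh$ and $1-\qh$. We obtain $KL(\pib\|\qh)\le Ch^2(\pib,\qh)\log(e+16u)$, which is at most $C\Lambda/m$ by Eq.~\eqref{ULog}. Substituting in Eq.~\eqref{TwoParts} completes the proof.
\end{proof}

\begin{remark}
Since $\Delta(Q)\le n\log2$, for $m\ge\Lambda/n$ the theorem gives the distribution-free bound $Cn\sqrt{(nk\log n+\log\frac1\delta)/m}$. The estimator does not depend on $\Delta(Q)$ or on $\delta$.
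\end{remark}

\section{On the Optimality of the Generalization Bound}\label{SecLower}

In this section, we prove the lower bound for the class of all LIGs. Thus $k=n$, and we assume that $n$ exceeds a large absolute constant. We rename the actions $0$ and $1$. Influence functions remain affine. The best response is $1$ if the influence is positive, $0$ if it is negative, and either action if it is zero. We write $[N]=\{1,\dots,N\}$, and $|z|$ for the number of ones in a binary vector $z$.

\subsection{Encoding Many Choices with Few Inequalities}

We say that a list of functions \emph{cuts out} the set of points of their domain at which all of them are positive.

\begin{lemma}\label{LemCut}
For all large $s$, there is a set $V\subseteq\{0,1\}^s$ with $|V|\ge cs^2\log s$, every subset of which is cut out of $\{0,1\}^s$ by at most $s$ affine functions.
\end{lemma}
\begin{proof}
Let $K$ be the largest power of $4$ not exceeding $s^{1/6}$. Assume that $K\ge64$, and let $\ell=\log_2K$.

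\emph{Step 1: unions of lines.} In the grid $\Gamma=[\ell]\times[5K]$, consider the $4K^{3/2}$ lines $\{(x,\alpha+\beta x)\mid x\in[\ell]\}$ with $\alpha\in[4K]$ and $\beta\in[\sqrt K]$. Draw $K$ of them independently and uniformly. One draw contains a given point with probability at most $1/(4K)$. A line that was not drawn is covered only if $\ell$ different draws hit its $\ell$ points, which has probability at most $K^\ell(4K)^{-\ell}=K^{-2}$. So with probability at least $1/2$, the union contains no further line.

Each such union arises from at most $K^K$ sequences of draws. The number of distinct unions is therefore at least
\[
\tfrac12(4K^{3/2})^K/K^K\ge K^{K/2}=2^{|\Gamma|/10}.
\]
By \citet{Sauer72}, a family of subsets of $\Gamma$ that shatters no set of more than $t$ points has at most $\sum_{i\le t}\binom{|\Gamma|}{i}$ members. For $t=|\Gamma|/100$, this sum is below $2^{0.09|\Gamma|}$. Hence the unions shatter a set $Y\subseteq\Gamma$ with $|Y|\ge K\ell/20$.

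Let $\varphi(x,y)=(1,x,y,x^2,xy,y^2)\in\{0,\dots,25K^2\}^6$. The function $(y-\alpha-\beta x)^2-\frac12$ is linear in $\varphi$. It is negative on the line and positive on the rest of the grid. Thus every subset of $\varphi(Y)$ is cut out of $\varphi(Y)$ by $K$ linear forms that vanish nowhere on $\varphi(Y)$.

\emph{Step 2: binary coordinates.} Let $r=4\ell+12$ and $N=2^r=2^{12}K^4$. Let $\mathcal B$ consist of the subsets of $[r]$ with at least $r/2$ elements, so that $|\mathcal B|\ge N/2$. Index the coordinates of $\R^N$ by the subsets of $[r]$, and define $\lambda_B(g)=\sum_{E\subseteq B}(-1)^{|E|}g(E)$.

Each $B\in\mathcal B$ has at least $32K^2$ subsets of even size. For $0\le\nu\le25K^2$, choose $\nu$ of them. Let $g_{B,\nu}(E)=1$ if $E\cap B$ is one of the chosen sets, and $g_{B,\nu}(E)=0$ otherwise. Then $\lambda_B(g_{B,\nu})=\nu$. If $B'\not\subseteq B$, then $\lambda_{B'}(g_{B,\nu})=0$, because toggling an element of $B'\setminus B$ cancels the terms in pairs.

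For $p\in Y$, concatenate the six vectors $g_{B,\nu}$, with $\nu$ running over the coordinates of $\varphi(p)$, to form $u_{p,B}\in\{0,1\}^{6N}$. Letting $\lambda_B$ act on each of the six parts, we have $\lambda_B(u_{p,B})=\varphi(p)$, and $\lambda_{B'}(u_{p,B})=0$ unless $B'\subseteq B$.

Suppose that we are given a subset of $Y$ for each $B$. Take the forms $\psi_{B,1},\dots,\psi_{B,K}$ from Step 1, and put $\Psi_l=\sum_{B\in\mathcal B}M^{|B|}\,\psi_{B,l}\circ\lambda_B$. For large $M$, the sign of $\Psi_l(u_{p,B})$ is that of $\psi_{B,l}(\varphi(p))$. In particular, the points $u_{p,B}$ are distinct. They form a set $U$ with $KN\ell/40\le|U|\le5KN\ell$, and every subset of $U$ is cut out of $U$ by $K$ linear forms.

\emph{Step 3: replication.} Let $I=\lfloor s/(12N)\rfloor$ and $J=\lfloor s/(2K)\rfloor$. Use binary variables $(\xi_u)_{u\in U}$, $(\eta_i)_{i\in[I]}$, $(\zeta_j)_{j\in[J]}$ and $\omega_1,\dots,\omega_I\in\{0,1\}^{6N}$. Their number is at most $s/2+o(s)$. Require the remaining variables to sum to zero, and impose
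\[
|\xi|=|\eta|=|\zeta|=1,\qquad|\omega_i|\le6N\eta_i\ \ (i\in[I]),\qquad\sum_i\omega_i=\sum_{u\in U}\xi_uu.
\]
By integrality, these conditions amount to $O(I+N)=o(s)$ strict inequalities. Let $V$ be their solution set. Its points correspond to the triples $(u,i,j)$ selected by $\xi$, $\eta$ and $\zeta$, with $\omega_i=u$ and all other $\omega_{i'}$ equal to zero. Thus $|V|=|U|IJ\ge cs^2\log s$.

Given $V'\subseteq V$, let the forms $\Psi_{i,j,1},\dots,\Psi_{i,j,K}$ cut $\{u\mid(u,i,j)\in V'\}$ out of $U$. Add the $JK\le s/2$ inequalities
\[
\sum_i\Psi_{i,j,l}(\omega_i)+M'(1-\zeta_j)>0\qquad(j\in[J],\ l\in[K]).
\]
For large $M'$, the solution set of the whole system is $V'$.
\end{proof}

\subsection{Games in Which Hedging Is Expensive}

Let $\kappa=2^{-n/100}$ and $R=\lfloor c_0n^2\log n\rfloor$, where $c_0\le1$ is a small absolute constant. The following proposition provides a common core $A$ and $R$ pairs of alternatives. In its proof, the equilibria in the core force two teams of players to act independently. Hedging then multiplies their numbers of equilibria.

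\begin{proposition}\label{PrpGames}
For every $\rho_0\in[2^{-n/200},1]$, there are pairwise disjoint sets of joint actions $A$ and $F_{j,a}$, for $j\in[R]$ and $a\in\{0,1\}$, with the following properties.
\begin{itemize}
\item[(a)] We have $|A|\le\kappa^22^n$. All the sets $F_{j,a}$ have the same size $F$, and $\rho=RF/|A|$ lies in $[2^{-12}\rho_0,\rho_0]$.
\item[(b)] For every $\sigma\in\{0,1\}^R$, some LIG has a PSNE set $S_\sigma$ consisting of $B_\sigma=A\cup\bigcup_jF_{j,\sigma_j}$ and at most $\kappa|A|$ further points, none of which lies in any $F_{j,a}$.
\item[(c)] If the PSNE set $S$ of an LIG satisfies $|A\setminus S|<2^{-15}|A|$ and $|S|<|A|/\kappa$, then $\min_a|S\cap F_{j,a}|\le\kappa F$ for every $j$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{The players.} Let $d=\lceil\log_2(R/\rho_0)\rceil\le n/30$, and set
\[
L=\lfloor(n-3d-8)/9\rfloor,\qquad g=2L+d,\qquad s=n-2(g+2L+4).
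\]
Then $L\ge n/11$ and $L+d\le s\le L+d+8\le g$. There are $s$ \emph{input} players, with joint action $z$, and two \emph{teams}, numbered $0$ and $1$. A team consists of $g$ \emph{guards}, two \emph{blocks} of $L$ players each, and one \emph{switch} of two players for each block. A switch or a block is \emph{zero} if all its players play $0$. A \emph{state} is a joint action of a team. We use three sets of states:
\begin{itemize}
\item $P$: all guards play $1$, exactly one switch is non-zero, and the block of that switch is zero. The other block is arbitrary, so $|P|=6\cdot2^L$.
\item $O$: all guards play $1$ and both switches are zero. Both blocks are arbitrary, so $|O|=2^{2L}$.
\item $T$: both switches are zero, and either all guards play $1$ or both blocks are zero. Thus $2^g\le|T|\le2^{g+1}$.
\end{itemize}

\emph{The sets.} Write $z=(z',e_0,e_1)$ with $z'\in\{0,1\}^{s-2}$. Apply Lemma~\ref{LemCut} in dimension $s-2$, take $R$ points of $V$, and append $e_0=e_1=1$ to obtain $v_1,\dots,v_R$. For $a\in\{0,1\}$, let $z^a$ have $z'=0$, $e_a=0$ and $e_{1-a}=1$. Listing the inputs, team $0$ and team $1$ in this order, define
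\begin{gather*}
A=(\{0,1\}^s\times P\times P)\cup(\{z^0\}\times T\times P)\cup(\{z^1\}\times P\times T),\\
F_{j,0}=\{v_j\}\times O\times P,\qquad F_{j,1}=\{v_j\}\times P\times O.
\end{gather*}
These sets are disjoint. We have $F=6\cdot2^{3L}$ and $48\le|A|/2^{3L+d}\le9240$. Since $3L+d\le n/3$ and $\rho_0/2\le R2^{-d}\le\rho_0$, part (a) follows.

\emph{Proof of (b).} Fix $\sigma$, and let $V_a=\{v_j\mid\sigma_j=a\}$. We first find affine functions $\phi^a_1,\dots,\phi^a_g$ that cut $V_a$ out of $\{0,1\}^s$, each of which vanishes at $z^a$ and at no other point of the cube. Take the functions of $z'$ given by Lemma~\ref{LemCut}, and multiply their constant terms by $e_a$. Add the function $s(e_0+e_1-1)-|z'|$, which is positive exactly when $e_0=e_1=1$. These functions cut out $V_a$ and vanish at $z^a$. Subtract from each a small positive multiple of the Hamming distance to $z^a$, which is affine on the cube. Finally, repeat functions until there are $g$ of them.

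We now define the game. Inputs and switch players have influence $0$. If team $a$ has switches $u_1,u_2\in\{0,1\}^2$ and guards $y\in\{0,1\}^g$, then
\begin{align*}
\text{guard $i$ has influence}&\quad\phi^a_i(z)+M(|u_1|+|u_2|),\\
\text{each player of block $r$ has influence}&\quad-|u_r|-(g-|y|),
\end{align*}
where $M$ exceeds all the values $|\phi^a_i(z)|$.

Call a state \emph{stable} at $z$ if every member of the team plays a best response. A joint action is a PSNE if and only if both states are stable. The stable states with a non-zero switch are those of $P$, together with nine states in which both switches are non-zero. The stable states of team $a$ with both switches zero form the set $O$ if $z\in V_a$, the set $T$ if $z=z^a$, and a singleton otherwise. Call the nine states and this singleton \emph{exceptional}.

The sets $V_0\cup\{z^0\}$ and $V_1\cup\{z^1\}$ are disjoint. Hence the equilibria with no exceptional state form exactly $B_\sigma$. The other equilibria avoid every $F_{j,a}$, and their number is at most
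\[
20\left(2^s(6\cdot2^L+10)+R2^{2L}+2^{g+1}\right)\le C2^{2L+d}\le\kappa|A|.
\]

\emph{Proof of (c).} Let $S$ be the PSNE set of an \emph{arbitrary} LIG satisfying the hypotheses. We claim that
\begin{equation}\label{Zero}
w_{ii'}=0\quad\text{if $i'$ is a block or switch player and $i$ is outside its team.}
\end{equation}
An \emph{edge} in direction $i'$ is a pair of points that differ only in coordinate $i'$. A \emph{square} in directions $i,i'$ is a set of four points that agree outside these two coordinates.

The set $P$ contains at least $2^L$ edges in the direction of any block or switch player. For a switch player, let the other player of that switch play $1$. For a block player, let the other block's switch be non-zero. Also, $T$ contains at least $2^{g-1}$ edges in the direction of any guard. It follows that $A$ contains at least $2^{3L+d-1}$ squares in directions $i,i'$. If $i$ is a guard, they lie in the part of $A$ in which its team ranges over $T$. Otherwise they lie in $\{0,1\}^s\times P\times P$.

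These squares are disjoint, and $|A\setminus S|<2^{3L+d-1}$. So one of them lies entirely in $S$. Player $i$ is then indifferent at two joint actions that differ only in coordinate $i'$, which proves Eq.~\eqref{Zero}.

Now suppose that $|S\cap F_{j,a}|>\kappa F$ for both values of $a$. Let $O_a\subseteq O$ be the set of states of team $a$ that occur in $S\cap F_{j,a}$. Then $|O_a|\ge\kappa2^{2L}$. For $\omega_0\in O_0$ and $\omega_1\in O_1$, there are $\omega_0',\omega_1'\in P$ such that $(v_j,\omega_0,\omega_1')$ and $(v_j,\omega_0',\omega_1)$ belong to $S$.

All guards play $1$ in both $O$ and $P$. Thus $(v_j,\omega_0,\omega_1)$ differs from the first of these equilibria only in the block and switch players of team $1$. By Eq.~\eqref{Zero}, the inputs and team $0$ still play best responses. Comparing with the second equilibrium shows the same for team $1$. Therefore $\{v_j\}\times O_0\times O_1\subseteq S$, and $|S|\ge\kappa^22^{4L}$. Since $L-d\ge n/20$, this exceeds $|A|/\kappa$, a contradiction.
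\end{proof}

\subsection{A Lower Bound for Every Learner}

Fix $\rho_0\in[2^{-n/200},2^{-17}]$ and $0<\gamma\le1$, and take the sets of Proposition~\ref{PrpGames}. Let $\sigmab$ be the complement of $\sigma$, and let $\dist$ be the Hamming distance on $\{0,1\}^R$ divided by $R$. Our data distributions are
\[
Q_\sigma=\tfrac{1+\gamma}2\,p_\sigma+\tfrac{1-\gamma}2\,p_{\sigmab},\qquad\text{where }p_\sigma=p_{S_\sigma,1/2}.
\]
Write $\mathcal U(B)$ for the uniform distribution on $B$. By parts (a) and (b),
\begin{equation}\label{Ideal}
\|Q_\sigma-Q'_\sigma\|_1\le C\kappa,\quad\text{where }Q'_\sigma=\tfrac12\mathcal U(X)+\tfrac{1+\gamma}4\mathcal U(B_\sigma)+\tfrac{1-\gamma}4\mathcal U(B_{\sigmab}).
\end{equation}
First, we show that these distributions are close to the model and to each other.

\begin{lemma}\label{LemClose}
We have $\Delta(Q_\sigma)\le n\rho$, and $\Delta(Q_\sigma)=0$ if $\gamma=1$. Furthermore, $h^2(Q_\sigma,Q_{\sigma'})\le2\gamma^2\rho\,\dist(\sigma,\sigma')+C\kappa$.
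\end{lemma}
\begin{proof}
By convexity, $\Delta(Q_\sigma)\le KL(Q_\sigma\|p_\sigma)\le\frac{1-\gamma}2KL(p_{\sigmab}\|p_\sigma)$. The ratio $p_{\sigmab}/p_\sigma$ is at most $2^n$ on $S_{\sigmab}\setminus A$, which has $p_{\sigmab}$-mass at most $(\rho+\kappa)/2$. Elsewhere the ratio is at most $1+\kappa$. Since $\kappa=o(\rho)$, the claims about $\Delta(Q_\sigma)$ follow.

The distributions $Q'_\sigma$ and $Q'_{\sigma'}$ differ at $2FR\,\dist(\sigma,\sigma')$ points. Each of these contributes at most $(\sqrt{1+\gamma}-\sqrt{1-\gamma})^2/(4|A|)\le\gamma^2/(2|A|)$ to $h^2$. Hence $h^2(Q'_\sigma,Q'_{\sigma'})\le\gamma^2\rho\,\dist(\sigma,\sigma')$. We conclude by Eq.~\eqref{Ideal} and the triangle inequality for $h$.
\end{proof}

Next, we show that a model of small excess loss reveals most of $\sigma$. For a hypothesis $\theta$ with PSNE set $S$, let $\sigmah_j$ be the value of $a$ that maximizes $|S\cap F_{j,a}|$, with ties resolved in favor of $0$.

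\begin{lemma}\label{LemLoss}
Under $Q_\sigma$, every $\theta\in\Upsilon_n$ satisfies $\Ex(\theta)\ge cn\rho\gamma\,\dist(\sigmah,\sigma)-Cn\kappa$.
\end{lemma}
\begin{proof}
Let $\mu=Q_\sigma(S)$ and $\pi=\pi(S)$, and let $\mu^*$ and $\pi^*$ be the same quantities for $S_\sigma$. Then $\pi^*\le2\kappa^2$, so $n/100\le\log(1/\pi^*)\le n$. Also, $\frac12(1-\rho-\kappa)\le\mu^*\le\frac12+\pi^*$. By Eq.~\eqref{Decomp}, the best expected log-likelihood is at least $KL(\mu^*\|\pi^*)-n\log2$.

Suppose first that $|S|\ge|A|/\kappa$, so that $\pi\ge\pi^*/(2\kappa)$. The function $2^np_\theta$ is at most $1/\pi$ on $S$ and at most $1$ elsewhere. Since $\mu\le\frac12+\pi$,
\[
\Lb(\theta)+n\log2\le\mu\log\tfrac1\pi\le\tfrac12\log\tfrac1\pi+1.
\]
Moreover, $KL(\mu^*\|\pi^*)\ge\mu^*\log(1/\pi^*)-\log2$. Hence $\Ex(\theta)\ge\frac12\log\frac1{2\kappa}-(\rho+\kappa)n-2\ge n/400$, which is more than we need.

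Suppose now that $|S|<|A|/\kappa$, so that $\pi\le\kappa$. Let $\alpha=|A\setminus S|/|A|$. Let $t_j$ and $t'_j$ be the fractions of $F_{j,\sigma_j}$ and of $F_{j,1-\sigma_j}$ that lie in $S$. Define
\[
\beta_j=\tfrac{1+\gamma}2(1-t_j)-\tfrac{1-\gamma}2t'_j,\qquad\zeta=\kappa+\alpha+\frac\rho R\sum_j\beta_j.
\]
We claim that
\begin{equation}\label{Zeta}
\zeta\ge\rho\gamma\,\dist(\sigmah,\sigma).
\end{equation}
If $\alpha\ge2^{-15}$, then $\zeta\ge\alpha-\rho\ge\rho$. Otherwise, Proposition~\ref{PrpGames}(c) gives $\min(t_j,t'_j)\le\kappa$ for every $j$. Then $\beta_j\ge\gamma-\kappa$ if $\sigmah_j\ne\sigma_j$, and $\beta_j\ge-\kappa$ if $\sigmah_j=\sigma_j$. This proves Eq.~\eqref{Zeta}.

The quantity $\zeta$ controls both the mass that $S$ loses and the number of equilibria that it saves. By Eq.~\eqref{Ideal},
\[
\mu^*-\mu=\frac{\zeta}{2(1+\rho)}+O(\kappa).
\]
Since $2\beta_j-(1-t_j-t'_j)=\gamma(1-t_j+t'_j)\ge0$, we also have
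\[
\frac{|S_\sigma|-|S|}{|A|}\le\kappa+\alpha+\frac\rho R\sum_j(1-t_j-t'_j)\le2\zeta.
\]
Let $H$ be the binary entropy. Since $\pi,\pi^*\le\kappa$, Eq.~\eqref{Decomp} gives
\begin{align*}
\Ex(\theta)&\ge KL(\mu^*\|\pi^*)-KL(\mu\|\pi)\\
&\ge(\mu^*-\mu)\log\frac1{\pi^*}-\mu\log\frac{|S_\sigma|}{|S|}-\big(H(\mu^*)-H(\mu)\big)-C\kappa.
\end{align*}
No point has $Q_\sigma$-mass above $1/|A|$, so $\mu\le|S|/|A|$. Using $\log x\le x-1$ and $\zeta\ge0$, we get $\mu\log(|S_\sigma|/|S|)\le2\zeta$. As $H$ is concave with values in $[0,1]$ and $\mu^*\in[\frac14,\frac34]$, we have $H(\mu^*)-H(\mu)\le4|\mu^*-\mu|\le2\zeta+C\kappa$. Altogether, $\Ex(\theta)\ge(n/400-4)\zeta-Cn\kappa$, and Eq.~\eqref{Zeta} finishes the proof.
\end{proof}

A \emph{learner} is any map, possibly randomized, from $m$ joint actions to $\Upsilon_n$. It may depend on all the parameters in the next statement, which is our second main result.

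\begin{theorem}\label{ThmLower}
Let $n$ be sufficiently large, $0<\delta\le1/10$, $0\le\Delta\le n$ and $\Lambda=n^3\log n+n\log\frac1\delta$. Suppose that $\Lambda/n\le m\le2^{n/200}$. For every learner, there is a distribution $Q$ with $\Delta(Q)\le\Delta$ such that, with probability greater than $\delta$, the output $\theta$ satisfies
\[
\Ex(\theta)\ge c\left(\sqrt{\frac{\Delta\Lambda}{m}}+\frac\Lambda m\right).
\]
For $\Delta=0$, one can take $Q=p_{(\G,1/2)}$ for an LIG $\G$.
\end{theorem}
\begin{proof}
Let $u=\max(R,\log\frac1\delta)$, so that $c\Lambda/n\le u\le m$. Choose
\[
\eta=2^{-17}u/m,\qquad\rho_0=\max(\eta,2^{-17}\Delta/n),\qquad\gamma=\sqrt{\eta/\rho_0}.
\]
Then $2^{-n/200}\le\eta\le\rho_0\le2^{-17}$. Either $\gamma=1$ or $n\rho\le\Delta$, so $\Delta(Q_\sigma)\le\Delta$ for all $\sigma$ by Lemma~\ref{LemClose}. If $\Delta=0$, then $\gamma=1$ and $Q_\sigma=p_\sigma$.

We have $\gamma^2\rho\le\eta$ and $m\kappa=o(1)$. By Lemma~\ref{LemClose} and (F3), the error probabilities of any test between $Q_\sigma$ and $Q_{\sigma'}$ add up to at least
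\begin{equation}\label{Test}
\tfrac12\exp\left(-2^{-15}u\,\dist(\sigma,\sigma')-o(1)\right).
\end{equation}
We claim that for some $\sigma$, the event $\dist(\sigmah,\sigma)\ge1/8$ has probability greater than $\delta$ under $Q_\sigma$.

If $u=R$, view $\sigmah_j$ as a test between two vectors that differ only in coordinate $j$. Then Eq.~\eqref{Test} is at least $0.48$. Averaging over $j$ and $\sigma$, we find $\sigma$ with $\E\,\dist(\sigmah,\sigma)\ge0.24$. For this $\sigma$, the event has probability at least $0.24-1/8>1/10$.

If $u=\log\frac1\delta>R$, test a fixed $\sigma$ against $\sigmab$ by choosing the one nearer to $\sigmah$. Then Eq.~\eqref{Test} is at least $\sqrt\delta/4>2\delta$. So under one of the two distributions, $\sigmah$ is at distance at least $1/2$ from the truth with probability greater than $\delta$. This proves the claim.

On the event of the claim, Lemma~\ref{LemLoss} gives $\Ex(\theta)\ge cn\sqrt{\eta\rho_0}-Cn\kappa$. The last term is negligible because $\kappa=o(\eta)$. Finally, $n\sqrt{\eta\rho_0}=\max(n\eta,\sqrt{2^{-17}\Delta\,n\eta})$ and $n\eta\ge c\Lambda/m$.
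\end{proof}

Together, Theorems~\ref{ThmUpper} and~\ref{ThmLower} determine the sample complexity of learning LIGs.

\begin{corollary}\label{CorSC}
There is an absolute constant $c_1>0$ such that the following holds for all large $n$. Let $0\le\Delta\le n$, $2^{-c_1n}\le\epsilon\le c_1n$ and $\exp(-2^{c_1n})\le\delta\le1/10$. Let $m^*$ be the least sample size at which some learner achieves $\Ex\le\epsilon$ with probability at least $1-\delta$, for every $Q$ with $\Delta(Q)\le\Delta$. Then
\[
m^*=\Theta\left(\left(n^3\log n+n\log\tfrac1\delta\right)\frac{\Delta+\epsilon}{\epsilon^2}\right),
\]
with absolute implied constants, and MLE attains this order.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{ThmUpper} with $k=n$. For the lower bound, let $m=\lfloor c_2\Lambda(\Delta+\epsilon)/\epsilon^2\rfloor$. Choose the absolute constant $c_2$ so small that the bound in Theorem~\ref{ThmLower} exceeds $\epsilon$. If $c_1$ is small enough in terms of $c_2$, then $\Lambda/n\le m\le2^{n/200}$, so $m$ samples do not suffice. Neither do fewer, since a learner can discard samples.
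\end{proof}

\section{Concluding Remarks}

Maximum likelihood is statistically optimal for learning LIGs, whether the model is exactly right, approximately right or wrong. The quantity $n^3\log n$ in the rate has a simple reading. A game can encode order $n^2\log n$ independent decisions about which joint actions are equilibria, and each sample that is wrongly treated as a non-equilibrium costs order $n$ in log-likelihood.

The lower bound relies on the requirement, taken from \citet{HO15}, that the output be a single game. Given $M$ candidate distributions, a suitable mixture of them has expected excess KL divergence $O(\log M/m)$ \citep{Yang00}. A learner allowed to output mixtures could therefore estimate our distributions $Q_\sigma$ at rate $n^2\log n/m$.

\subsection{Extensions and Future Work}

Theorem~\ref{ThmUpper} holds for every in-degree $k$, but our lower bound uses dense games. We do not know whether $n^2k\log n$ is optimal for $k=o(n)$. Our results also concern exact MLE, for which no efficient algorithm is known. It would be interesting to identify the distributions on which convex loss minimization attains the same rate.

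\end{document}
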